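\documentclass[a4paper,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\ind}[1]{1\left\{#1\right\}}
\newcommand{\sd}{\mathsf d}

\title{Single-shot lossy compression: a greedy proof \\ of the mutual information bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kostina's bounds on the minimum entropy of a quantizer in terms of the minimal mutual information $R$ under the same fidelity constraint. For any source and any measurable nonnegative distortion measure, the minimum entropy under guaranteed distortion lies between $R$ and $R+\log_2(R+1)+1$ bits. The codewords are chosen greedily, and summing the inequalities that define the greedy choice replaces random coding. Under conditional excess distortion and excess distortion, where the encoder may randomize, the upper bound becomes $R+\log_2(R+2)+2$. Both cases follow from the first by appending one bit to the source.
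\end{abstract}

\section{Introduction}

A \emph{quantizer} replaces a source $X\in\mathcal X$ by a discrete reproduction $Y\in\mathcal Y$. Its cost is the entropy $H(Y)$, and its error is $\sd(X,Y)$, where $\sd\colon\mathcal X\times\mathcal Y\to[0,\infty)$ is a given distortion measure. Finding the cheapest quantizer of a prescribed fidelity is a covering problem. Replacing $H(Y)$ by $I(X;Y)$, and admitting all transition kernels, turns it into a convex problem. The question is how much this relaxation loses.

Kostina \cite[Ths.~1, 3, 5]{kostina2026} showed that the loss is at most logarithmic for three constraints on the event $\{\sd(X,Y)>d\}$. The event may be required to have probability zero (guaranteed distortion), conditional probability at most $\epsilon$ given $X$ (conditional excess distortion), or probability at most $\epsilon$ (excess distortion). The first of these results sharpens a theorem of Posner and Rodemich \cite[Th.~2]{posner1971} for metric distortion. We prove all three in the same generality, with the additive constant $\log_2 e$ lowered to $1$. The characterizations of the convex problems in \cite[Ths.~2, 4, 6]{kostina2026} are separate results, which we neither use nor revisit.

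The proof in \cite{kostina2026} goes through an auxiliary minimization involving the probabilities of distortion balls. Data processing compares it with the mutual information. The random coding argument of \cite{kpv2015} compares it with the entropy: one draws an infinite i.i.d.\ codebook, analyzes the geometric waiting time for a match, and extracts a good realization. For the two excess constraints, both comparisons are carried out again, with binary relative entropies, a modified encoder, and source-dependent error thresholds. Bounds of a similar form also come from channel simulation, by way of a Poisson process construction \cite{li2018,flamich2026,li2026}.

Our proof has no auxiliary minimization and no random codebook. It rests on two observations. First, the definition of a greedy codebook, summed over the steps, is inequality \eqref{eq:key} below. One application of Jensen's inequality then bounds the expected logarithm of the codeword index by the mutual information. Second, an excess distortion constraint becomes a guaranteed distortion constraint once the indicator of success is made part of the source.

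The closest earlier argument is that of Cardinal, Fiorini, Joret, Jungers and Munro \cite[Th.~2]{cardinal2010}. They show by dual fitting that a greedy coloring of a perfect graph $G$ with equiprobable vertices has entropy at most $H(G)+\log_2(H(G)+1)+O(1)$, where $H(G)$ is the graph entropy. Their dual solution is a negative power of the size of a color class. Our argument is also a form of dual fitting, and its brevity comes from using the index itself as the dual solution. Greedy codebooks were used for lossy compression and guessing on finite alphabets by Saito and Matsushima \cite{saito2018a,saito2018b}, in connection with R\'enyi entropies. Our last step, from the expected logarithm of the index to its entropy, is a standard inequality that we take from Li and El~Gamal \cite{li2018}.

Section~\ref{sec:guaranteed} contains the greedy argument. Sections~\ref{sec:conditional} and~\ref{sec:excess} deduce the other two bounds from it.

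Throughout, $\mathcal X$ and $\mathcal Y$ are measurable spaces, points of $\mathcal Y$ are measurable, and so are $\sd$ and all quantizers. We fix $d\geq0$ and $\epsilon\in[0,1]$. Logarithms are to base $2$. The entropy of a non-discrete random variable and the infimum of the empty set are $+\infty$, and $\infty\cdot0=0$. We write
\begin{equation}
\phi(r)\triangleq r+\log(r+1)+1, \qquad r\geq 0,
\end{equation}
and note that $\phi$ is continuous and increasing.

\section{Guaranteed distortion}
\label{sec:guaranteed}

The least entropy of a deterministic quantizer that is almost surely within distortion $d$ of the source is the epsilon-entropy \cite{posner1967}
\begin{equation}
H_X(d,0)\triangleq\inf_{\substack{\mathsf f\colon\mathcal X\to\mathcal Y\colon\\ \Prob{\sd(X,\mathsf f(X))\leq d}=1}}H(\mathsf f(X)).
\label{eq:H0}
\end{equation}
Its convex relaxation is
\begin{equation}
R_X(d,0)\triangleq\inf_{\substack{P_{Y|X}\colon\\ \Prob{\sd(X,Y)\leq d}=1}}I(X;Y).
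\label{eq:R0}
\end{equation}

\begin{thm}[guaranteed distortion]
\label{thm:guaranteed}
With $R=R_X(d,0)$,
\begin{equation}
R\leq H_X(d,0)\leq R+\log(R+1)+1.
\label{eq:main}
\end{equation}
\end{thm}

\begin{proof}
The lower bound holds because $I(X;\mathsf f(X))\leq H(\mathsf f(X))$. For the upper bound, assume $R<\infty$. Fix $c>1$ and a kernel $P_{Y|X}$ feasible in \eqref{eq:R0} with $I(X;Y)<\infty$.

Say that $y$ \emph{covers} $x$ if $\sd(x,y)\leq d$. Choose $y_1,y_2,\ldots$ in turn, so that each maximizes, up to the factor $c$, the probability of the newly covered points. The factor is there only because a maximizer need not exist; if the supremum is zero, any choice will do. Let $W$ be the index of the first codeword that covers $X$, with $W=\infty$ if there is none. The rule for choosing $y_k$ reads
\begin{equation}
\Prob{W\geq k,\ \sd(X,y)\leq d}\leq c\,\Prob{W=k}\quad\forall y\in\mathcal Y.
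\label{eq:greedy}
\end{equation}
Summing over $k\geq1$ gives
\begin{equation}
\E{W\,\ind{\sd(X,y)\leq d}}\leq c\quad\forall y\in\mathcal Y.
\label{eq:key}
\end{equation}

Let $\rho$ be the density of $P_{XY}$ with respect to $P_X\times P_Y$, so that $I(X;Y)=\E{\log\rho(X,Y)}$. Since $W$ is a function of $X$, and $Y$ covers $X$ almost surely, a change of measure and \eqref{eq:key} yield
\begin{equation*}
\E{\frac{W}{\rho(X,Y)}}\leq\int\E{W\,\ind{\sd(X,y)\leq d}}P_Y(dy)\leq c.
\end{equation*}
By Jensen's inequality,
\begin{equation}
\E{\log W}\leq I(X;Y)+\log c\triangleq r.
\label{eq:logW}
\end{equation}
In particular, $W$ is almost surely finite. Hence $\mathsf f(X)=y_W$, with $y_\infty\triangleq y_1$, is feasible in \eqref{eq:H0}.

A positive integer random variable with $\E{\log W}\leq r$, where $0<r<\infty$, satisfies
\begin{equation}
H(W)\leq\phi(r)
\label{eq:zipf}
\end{equation}
(see \cite{li2018}; the short proof is in the Appendix). Therefore $H_X(d,0)\leq H(y_W)\leq H(W)\leq\phi(r)$. The choice of $c$ and $P_{Y|X}$ brings $r$ arbitrarily close to $R$, which proves \eqref{eq:main}.
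\end{proof}

Inequality \eqref{eq:key} has two familiar relatives. In lossless compression of a discrete source, the greedy rule with $c=1$ sorts the letters by probability, and \eqref{eq:key} becomes the fact, used by Wyner \cite{wyner1972}, that the $k$th largest probability is at most $1/k$. For general distortion, \eqref{eq:key} says that $W/c$ satisfies the hard-distortion form of the constraint in the dual of the rate-distortion problem \cite{csiszar1974}.

The codebook does not depend on $P_{Y|X}$, so it can be built without solving \eqref{eq:R0}. If $\mathcal Y$ is finite and $R<\infty$, exact maximizers exist, and the codebook they form satisfies \eqref{eq:greedy} for all $c>1$ at once. That single quantizer then obeys the upper bound in \eqref{eq:main}, and its index satisfies $\E{\log W}\leq R$.

\section{Conditional excess distortion}
\label{sec:conditional}

Now let the encoder randomize privately, and let it miss the threshold $d$ with probability up to $\epsilon$ at almost every source value. As in \cite{kostina2026}, put
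\begin{align}
H_X^c(d,\epsilon)&\triangleq\inf_{\substack{P_{Y|X}\colon\\ \Prob{\sd(X,Y)>d\mid X}\leq\epsilon\text{ a.s.}}}H(Y),
\label{eq:Hc}\\
R_X^c(d,\epsilon)&\triangleq\inf_{\substack{P_{Y|X}\colon\\ \Prob{\sd(X,Y)>d\mid X}\leq\epsilon\text{ a.s.}}}I(X;Y).
\label{eq:Rc}
\end{align}

\begin{thm}[conditional excess distortion]
\label{thm:conditional}
With $R=R_X^c(d,\epsilon)$,
\begin{equation}
R\leq H_X^c(d,\epsilon)\leq R+\log(R+2)+2.
\label{eq:mainc}
\end{equation}
\end{thm}

\begin{proof}
The two infima range over the same kernels and $I(X;Y)\leq H(Y)$, which gives the lower bound.

For the upper bound, take any kernel $P_{Y|X}$ with $I(X;Y)<\infty$, and let $U\triangleq\ind{\sd(X,Y)\leq d}$. Regard $(X,U)$ as a new source, with distortion measure
\begin{equation}
\sd'((x,u),y)\triangleq u\,\sd(x,y).
\end{equation}
Then $\sd'((X,U),Y)\leq d$ always, and by the chain rule
\begin{equation}
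I(X,U;Y)\leq I(X;Y)+H(U)\leq I(X;Y)+1.
\label{eq:onebit}
\end{equation}
Given $\delta>0$, Theorem~\ref{thm:guaranteed} therefore provides $Z=\mathsf f(X,U)$ with $U\,\sd(X,Z)\leq d$ almost surely and
\begin{equation}
H(Z)\leq\phi(I(X;Y)+1)+\delta.
\label{eq:HZ}
\end{equation}
Outside a null set, $Z$ can miss the threshold only when $U=0$, that is, only when $Y$ does. Thus, almost surely,
\begin{equation}
\Prob{\sd(X,Z)>d\mid X}\leq\Prob{\sd(X,Y)>d\mid X}.
\label{eq:dominate}
\end{equation}
So $P_{Z|X}$ is feasible in \eqref{eq:Hc} whenever $P_{Y|X}$ is feasible in \eqref{eq:Rc}. Taking the infimum of \eqref{eq:HZ} over such kernels and over $\delta$ gives $H_X^c(d,\epsilon)\leq\phi(R+1)$, which is the upper bound in \eqref{eq:mainc}.
\end{proof}

The resulting encoder draws $U$ from $P_{U|X}$ and outputs $\mathsf f(X,U)$, so it shares no randomness with the decoder. The encoder in \cite[App.~D]{kostina2026} also tosses a private coin. Treating the coin as part of the source is what spares us a second coding argument.

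\section{Excess distortion}
\label{sec:excess}

Finally, constrain only the overall probability of a miss, still allowing the encoder to randomize \cite{kpv2015,kostina2026}:
\begin{align}
H_X(d,\epsilon)&\triangleq\inf_{\substack{P_{Y|X}\colon\\ \Prob{\sd(X,Y)>d}\leq\epsilon}}H(Y),
\label{eq:He}\\
R_X(d,\epsilon)&\triangleq\inf_{\substack{P_{Y|X}\colon\\ \Prob{\sd(X,Y)>d}\leq\epsilon}}I(X;Y).
\label{eq:Re}
\end{align}

\begin{thm}[excess distortion]
\label{thm:excess}
With $R=R_X(d,\epsilon)$,
\begin{equation}
R\leq H_X(d,\epsilon)\leq R+\log(R+2)+2.
\end{equation}
\end{thm}

\begin{proof}
The lower bound is again $I(X;Y)\leq H(Y)$. Given $P_{Y|X}$ feasible in \eqref{eq:Re} with $I(X;Y)<\infty$, construct $Z$ as in the proof of Theorem~\ref{thm:conditional}. Averaging \eqref{eq:dominate} over $X$ shows that $P_{Z|X}$ is feasible in \eqref{eq:He}. Taking the infimum of \eqref{eq:HZ} gives $H_X(d,\epsilon)\leq\phi(R+1)$.
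\end{proof}

Under either excess constraint, $\Prob{U=0}\leq\epsilon$. If $\epsilon\leq\frac12$, the term $H(U)$ in \eqref{eq:onebit} is therefore at most the binary entropy $h(\epsilon)$. The upper bounds in Theorems~\ref{thm:conditional} and~\ref{thm:excess} then improve to $\phi(R+h(\epsilon))$, which at $\epsilon=0$ is the bound of Theorem~\ref{thm:guaranteed}.

\begin{thebibliography}{99}

\bibitem{kostina2026}
V.~Kostina, ``Single-shot lossy compression: mutual information bounds,'' arXiv:2602.07280, 2026.

\bibitem{posner1971}
E.~C. Posner and E.~R. Rodemich, ``Epsilon entropy and data compression,'' \emph{Ann. Math. Statist.}, vol.~42, no.~6, pp.~2079--2125, 1971.

\bibitem{kpv2015}
V.~Kostina, Y.~Polyanskiy, and S.~Verd\'u, ``Variable-length compression allowing errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~8, pp.~4316--4330, 2015.

\bibitem{li2018}
C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.

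\bibitem{flamich2026}
G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.

\bibitem{li2026}
C.~T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.

\bibitem{cardinal2010}
J.~Cardinal, S.~Fiorini, G.~Joret, R.~M. Jungers, and J.~I. Munro, ``An efficient algorithm for partial order production,'' \emph{SIAM J. Comput.}, vol.~39, no.~7, pp.~2927--2940, 2010. Theorem numbering as in arXiv:0811.2572.

\bibitem{saito2018a}
S.~Saito and T.~Matsushima, ``Cumulant generating function of codeword lengths in variable-length lossy compression allowing positive excess distortion probability,'' arXiv:1801.02496, 2018.

\bibitem{saito2018b}
S.~Saito and T.~Matsushima, ``Non-asymptotic fundamental limits of guessing subject to distortion,'' arXiv:1808.06190, 2018.

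\bibitem{posner1967}
E.~C. Posner, E.~R. Rodemich, and H.~Rumsey, Jr., ``Epsilon entropy of stochastic processes,'' \emph{Ann. Math. Statist.}, vol.~38, no.~4, pp.~1000--1020, 1967.

\bibitem{wyner1972}
A.~D. Wyner, ``An upper bound on the entropy series,'' \emph{Inf. Control}, vol.~20, no.~2, pp.~176--181, 1972.

\bibitem{csiszar1974}
I.~Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, pp.~57--71, 1974.

\end{thebibliography}

\appendices
\section{Proof of \eqref{eq:zipf}}

Let
\begin{equation}
s\triangleq\sum_{k\geq1}k^{-1-1/r}\leq1+\int_1^\infty t^{-1-1/r}\,dt=1+r.
\end{equation}
The entropy of $W$ is at most its cross entropy with the distribution $k\mapsto k^{-1-1/r}/s$, so
\begin{equation}
H(W)\leq\left(1+\tfrac1r\right)\E{\log W}+\log s\leq\phi(r).
\end{equation}

\end{document}
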